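\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\vu}{\bm{u}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vg}{\bm{g}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Top-$k$ Sparsification, One Coordinate at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top-$k$ sparsification saves communication in distributed training by sending only the $k$ largest of $d$ gradient coordinates. In the worst case it discards a fraction $1-k/d$ of the squared norm. Shi, Chu, Cheung and See lowered this fraction to $(1-k/d)^2$ for gradients whose sorted squared coordinates are convex and lie under a reference line. Their proof compares the areas of four plane regions. We give a three-line proof that works with the coordinates themselves. A convex sequence ending in zero has a first term at least twice its mean, and deleting that term leaves a sequence of the same kind. The bound follows by telescoping. The same three lines also give the optimal constant for such sequences.
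\end{abstract}

\section{Introduction}
In distributed stochastic gradient descent with Top-$k$ sparsification (TopK-SGD), $P$ workers share a model $\vx_t\in\R^d$. Worker $p$ adds its stored residual $\bm{\epsilon}_t^p$ to its stochastic gradient $\vg_t^p$ and transmits part of the sum $\vu_t^p=\vg_t^p+\bm{\epsilon}_t^p$. With learning rate $\eta_t$, the iteration is
\begin{equation}
\vx_{t+1}=\vx_t-\frac{\eta_t}{P}\sum_{p=1}^P\Top_k(\vu_t^p),
\qquad
\bm{\epsilon}_{t+1}^p=\vu_t^p-\Top_k(\vu_t^p).
\end{equation}
Here $\Top_k$ keeps $k$ coordinates of largest magnitude and sets the others to zero. Standard convergence analyses \cite{stich,alistarh,karimireddy} control the operator through a contraction inequality in the Euclidean norm,
\begin{equation}\label{eq:contraction}
\|\vu-\Top_k(\vu)\|^2\le(1-\delta)\|\vu\|^2 .
\end{equation}
Every vector satisfies (\ref{eq:contraction}) with $\delta=k/d$, but keeping $k$ random coordinates achieves the same value in expectation. The main theorem of Shi, Chu, Cheung and See \cite[Theorem~1]{shi} separates the two operators. Under shape assumptions suggested by measured gradients, it gives $1-\delta=(1-k/d)^2$.

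This paper reproves that theorem. The observation behind the proof is that the part of the assumptions that matters survives the deletion of the largest coordinate. It is therefore enough to understand $k=1$, where the estimate is the sum of an arithmetic progression.

\textbf{Contributions.} (1) We prove the bound of \cite{shi} for all $d$ and $k$, from a subset of its assumptions. The whole proof consists of inequalities (\ref{eq:mean})--(\ref{eq:telescope}). (2) We read off the optimal constant from this proof, and show that the one consequence of the reference line that we use cannot be dropped.

\section{Related Work}
\textbf{Gradient Sparsification.} The value $\delta=k/d$ is used in \cite{stich,alistarh}, and error feedback with general $\delta$ is analyzed in \cite{karimireddy}. The only published proof of the bound $(1-k/d)^2$ that we know is the original one \cite{shi}. It replaces the sums by areas under a curve, introduces four regions, proves an inequality between two ratios of their areas, and evaluates the larger ratio with two pairs of similar triangles. The error made in replacing sums by areas is not estimated there. We keep the initial sorting of the coordinates and need none of these later steps.

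\textbf{Convex Sequences.} Our ingredients are classical. Inequality (\ref{eq:mean}) is the upper half of the discrete Hermite--Hadamard inequality (see, e.g., \cite{jleli}). Multiplying one-step ratios of tail sums is the usual way to pass from a failure rate to a survival function. Another route to the theorem, and to its optimal constant, is to show that the ratio of the sorted sequence to $d-i$ is monotone and then apply a majorization lemma of Marshall, Olkin and Proschan \cite{mop}. That route is a discrete form of the comparison with a triangle in \cite{shi}. Our proof uses neither the monotone ratio nor the lemma.

\textbf{Gradient Distribution.} Bell shaped gradient histograms for several network types are reported in \cite{shi}. Beznosikov et al.\ \cite{beznosikov} study $\Top_k$ on vectors with independent coordinates, including the uniform case. Barlow and Proschan \cite{barlow} give general comparisons between the order statistics of two distributions. Appendix~\ref{app:iid} relates our argument to these results.

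\section{Study on Sorted Gradients}
\subsection{Gradient Shape}\label{sec:shape}
Let $a_1\ge\dots\ge a_d\ge0$ be the squared coordinates of $\vu\in\R^d$ in sorted order. For $0\le j\le d$, write
\begin{equation}
R_j=\|\vu-\Top_j(\vu)\|^2=a_{j+1}+\dots+a_d ,
\end{equation}
so that $R_0=\|\vu\|^2$. A sequence is \emph{convex} if it lies on or below each of its chords, or equivalently if its second differences are nonnegative.

The assumptions of \cite{shi} are expressed through the normalized sequence $\bm{\pi}_{(i)}^2=a_i/a_1$. There are three: the coordinates have a bell shaped distribution, $\bm{\pi}^2$ is convex, and $\bm{\pi}^2$ lies under the line $y=1-i/d$. Scaling preserves convexity and the line vanishes at $i=d$, so they imply that
\begin{equation}\label{eq:hyp}
a_1,\dots,a_d\ \text{ is convex}\qquad\text{and}\qquad a_d=0 .
\end{equation}
We assume only (\ref{eq:hyp}). This also avoids a small defect of the original wording: the line condition cannot hold at $i=1$, where $\bm{\pi}_{(1)}^2=1$. If $\bm{\pi}^2$ is instead read as a curve on $[0,d]$ and the squared norms as areas, the resulting statement has a one-line proof, given in Appendix~\ref{app:area}.

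\subsection{Theoretical Analysis and Results}\label{sec:proof}
\textbf{Error of $\Top_k$.} Fix $0\le j<d$ and let $n=d-j$. By convexity, the $n$ terms of $R_j$ lie on or below the arithmetic progression that runs from $a_{j+1}$ to $a_d=0$. Summing this progression gives
\begin{equation}\label{eq:mean}
R_j\le\frac n2\,a_{j+1}
\end{equation}
(for $n=1$ both sides are zero). Deleting the largest term therefore leaves
\begin{equation}\label{eq:step}
R_{j+1}=R_j-a_{j+1}\le\Big(1-\frac2n\Big)R_j\le\Big(\frac{n-1}{n}\Big)^2R_j .
\end{equation}
Applying this for $n=d,d-1,\dots,d-k+1$, we obtain
\begin{equation}\label{eq:telescope}
R_k\le\Big(\frac{d-1}{d}\cdot\frac{d-2}{d-1}\cdots\frac{d-k}{d-k+1}\Big)^2R_0=\Big(1-\frac kd\Big)^2R_0 .
\end{equation}
This completes the proof of the theorem, which we now state.

\begin{theorem}\label{thm:main}
Let $\vu\in\R^d$ satisfy (\ref{eq:hyp}), as it does under the assumptions of \cite[Theorem~1]{shi}. Then for every integer $0\le k\le d$,
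\begin{equation}\label{eq:main}
\|\vu-\Top_k(\vu)\|^2\le(1-k/d)^2\,\|\vu\|^2 .
\end{equation}
Equivalently, (\ref{eq:contraction}) holds with $\delta=(2kd-k^2)/d^2$.
\end{theorem}

The proof shows where the exponent comes from. For any vector, the largest remaining term is at least the mean of the remaining terms, and the same telescoping gives $1-k/d$. Under (\ref{eq:hyp}) it is at least twice the mean, and the factor is squared. Convexity enters only through (\ref{eq:mean}), which is a weaker condition. For example, it holds for every $j$ when $(a_i)=(1,1,0,0)$, although this sequence is not convex and $a_i/(d-i)$ is not monotone.

\textbf{Convergence of TopK-SGD.} The convergence rate in \cite[Theorem~2]{shi} is the rate of \cite{karimireddy} with the above $\delta$ substituted. Theorem~\ref{thm:main} supplies the same $\delta$, so that application is unchanged.

\section{Tightness of the Bound}
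\textbf{The Constant.} For $1\le k<d$, all the factors $1-2/n$ used in (\ref{eq:step}) are nonnegative. Multiplying them as they stand gives
\begin{equation}
\|\vu-\Top_k(\vu)\|^2\le\frac{(d-k)(d-k-1)}{d(d-1)}\,\|\vu\|^2 .
\end{equation}
Equality holds for $a_i=d-i$, so this constant is optimal under (\ref{eq:hyp}).

\textbf{The Last Coordinate.} Convexity alone does not imply (\ref{eq:main}). For $(a_i)=(1,\frac12,\frac14)$ and $k=2$, we have $R_2/R_0=\frac17>\frac19$. This sequence even lies under the shifted line $y=1-(i-1)/d$. Its convexity and the line conditions at $i=2,3$ are strict, so a standard Gaussian vector gives such a counterexample with positive probability. Hence the defect at $i=1$ noted in Section~\ref{sec:shape} cannot be repaired by shifting the line.

The cost of a nonzero last coordinate is nevertheless explicit. For any convex sorted sequence, Theorem~\ref{thm:main} applies to $a_i-a_d$ and gives $R_k-(d-k)a_d\le(1-k/d)^2(R_0-da_d)$, that is,
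\begin{equation}
\|\vu-\Top_k(\vu)\|^2\le(1-k/d)^2\,\|\vu\|^2+k\,(1-k/d)\min_i u_i^2 .
\end{equation}

\section{Conclusion}
The bound $(1-k/d)^2$ of Shi et al.\ follows from one estimate applied $k$ times: the largest remaining squared coordinate is at least twice the mean of those remaining. The argument uses only finite sums, needs the reference line only at its endpoint, and gives the optimal constant along the way.

\begin{thebibliography}{9}
\bibitem{alistarh} D.~Alistarh, T.~Hoefler, M.~Johansson, S.~Khirirat, N.~Konstantinov and C.~Renggli. The convergence of sparsified gradient methods. In \emph{NeurIPS}, 2018.

\bibitem{barlow} R.~E. Barlow and F.~Proschan. Inequalities for linear combinations of order statistics from restricted families. \emph{Annals of Mathematical Statistics}, 37, 1966.

\bibitem{beznosikov} A.~Beznosikov, S.~Horv\'ath, P.~Richt\'arik and M.~Safaryan. On biased compression for distributed learning. \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2002.12410.

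\bibitem{jleli} M.~Jleli and B.~Samet. On discrete inequalities for some classes of sequences. \emph{Open Mathematics}, 2024. doi:10.1515/math-2024-0021.

\bibitem{karimireddy} S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In \emph{ICML}, 2019.

\bibitem{mop} A.~W. Marshall, I.~Olkin and F.~Proschan. Monotonicity of ratios of means and other applications of majorization. Mathematical Note 436, Boeing Scientific Research Laboratories, 1965.

\bibitem{shi} S.~Shi, X.~Chu, K.~C. Cheung and S.~See. Understanding Top-$k$ sparsification in distributed deep learning. arXiv:1911.08772, 2019.

\bibitem{stich} S.~U. Stich, J.-B. Cordonnier and M.~Jaggi. Sparsified SGD with memory. In \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix
\section{Appendix}
The proof of Theorem~\ref{thm:main} does not use this appendix, which treats two other ways of making the assumptions of \cite{shi} precise.

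\subsection{The Bound for Areas}\label{app:area}
Let $\varphi$ be convex on $[0,d]$ with $0\le\varphi(x)\le1-x/d$, so that $\varphi(d)=0$. For real $k\in[0,d]$, put $q=1-k/d$. The substitution $x=qs+(1-q)d$ and the definition of convexity give
\begin{equation}
\int_k^d\varphi(x)\,\mathrm{d}x
=q\int_0^d\varphi\big(qs+(1-q)d\big)\,\mathrm{d}s
\le q^2\int_0^d\varphi(s)\,\mathrm{d}s .
\end{equation}
This is the inequality between areas that is derived in \cite{shi}.

\subsection{The Bound for Bell Shaped Distributions}\label{app:iid}
Deleting one coordinate at a time also gives (\ref{eq:main}) in expectation for independent bell shaped coordinates, with no assumption on the sorted sequence. Let the coordinates be i.i.d.\ with finite second moment, and let their magnitudes have a nonincreasing density $h$ on $(0,\infty)$.

Fix $0\le j<d$ and let $n=d-j$. The sorted magnitudes have joint density $d!\prod_i h(t_i)$ on $t_1>\dots>t_d>0$. Hence, given $\sqrt{a_{j+1}}=t$, the $n-1$ smaller magnitudes are distributed as a sorted i.i.d.\ sample from the density proportional to $h$ on $(0,t)$. That density has second moment at most $t^2/3$, because
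\[
\int_0^t\Big(s^2-\frac{t^2}{3}\Big)h(s)\,\mathrm{d}s
=\int_0^t\Big(s^2-\frac{t^2}{3}\Big)\Big(h(s)-h\big(t/\sqrt3\big)\Big)\,\mathrm{d}s
\]
and the last integrand is nowhere positive. Thus $\E R_{j+1}\le\frac{n-1}{3}\,\E a_{j+1}$. Substituting $a_{j+1}=R_j-R_{j+1}$ yields
\[
\E R_{j+1}\le\frac{n-1}{n+2}\,\E R_j\le\Big(\frac{n-1}{n}\Big)^2\E R_j .
\]
For the second inequality, both factors vanish when $n=1$, and $n^2\le(n-1)(n+2)$ when $n\ge2$. Telescoping as in (\ref{eq:telescope}) proves the following.

\begin{proposition}
If $\vu$ has i.i.d.\ coordinates with finite second moment whose magnitudes have a nonincreasing density on $(0,\infty)$, then for every integer $0\le k\le d$,
\[
\frac{\E\|\vu-\Top_k(\vu)\|^2}{\E\|\vu\|^2}
\le\frac{(d-k)(d-k+1)(d-k+2)}{d(d+1)(d+2)}
\le\Big(1-\frac kd\Big)^2 .
\]
\end{proposition}

The first inequality is an equality when the magnitudes are uniform on $[0,1]$, the case computed in \cite{beznosikov}. That the uniform law is extremal is a comparison of the type developed in \cite{barlow}. We include it as a second use of the argument of Section~\ref{sec:proof}.

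\end{document}
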